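\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathbf A}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}

\title{Estimating weak Markov-switching AR$(p)$ models\\
from fourth moments under non-resonant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centred AR$(p)$ model whose coefficients follow a hidden $K$-state Markov chain is
called weak when its errors, taken independent of the chain, are only uncorrelated. Its
autocovariances cannot identify it when $K>p$. We show that its fourth moments contain a
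component that does not depend on the noise. Generically, the orders and the parameters
(noise scales up to sign) are explicit functions of this component. To extract it, we
assume that the fourth cumulants of the noise satisfy stable linear recurrences of unknown
order. This covers finitely dependent, symmetric GARCH, all-pass and standard bilinear
noises. The noise need not be a martingale difference, and it may be more persistent than
the regimes. For each such noise and all parameters outside an algebraic hypersurface,
under mixing and $8+4\nu$ moments, a single estimator selects $K$ and $p$ consistently and
is asymptotically normal at rate $\sqrt n$. Its covariance matrix is estimated
consistently. For noises such as log-normal stochastic volatility, under the same mixing
and moment conditions, a variant attains any slower polynomial rate at almost every
parameter. The exceptional set includes resonances between the noise and the
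autoregression, and an example shows that these must be excluded.
\end{abstract}

\noindent\textit{Keywords:} Markov-switching models, weak white noise, identification,
fourth cumulants, order selection, asymptotic normality.

\section{Introduction}

Since \cite{Ham}, autoregressions driven by a hidden Markov chain have been a standard
description of series that move between regimes. Likelihood theory for them
\cite{FR,DMR,Kra} starts from a fully specified conditional density. Nonparametric
identification results such as \cite{GCR,BR} relax the specification, but still make the
observations independent, or Markov of finite order, given the regimes. Higher moments
have been computed for independent errors in \cite{Tim,Cav}. They were used to estimate
Markov-switching GARCH models in \cite{FZ08}.

A linear model needs much less. ARMA parameters can be estimated when the errors are
uncorrelated and mixing, without any model for their dependence \cite{RT,FZ98}, and this
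remains true with observed regimes \cite{BMR}. Boubacar Ma\"inassara, Bra and Rabehasaina
\cite{BBR1} raised the corresponding problem for hidden regimes. They introduced the weak
autoregressive hidden Markov chain (ARHMC) model of order one and proposed to estimate it
by matching autocovariances. They treat order $p$ in \cite{BBR2}, where they stress that
the errors should not even have to be martingale differences.

The limit theorems of these two papers assume that the Jacobian of the autocovariances has
full rank. For the centred model this hypothesis fails at every parameter when $K>p$ (see
Remark~\ref{r:rank}). In particular, it fails for every AR$(1)$ model with at least two
regimes. Higher moments carry more information, but they involve the unknown dependence of
the noise. Third moments are of no help in general, since they vanish for symmetric noise.

We show how to remove the noise from the fourth moments. Move one of the four factors into
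the past, and expand the moment in exponentials of the lag. The fourth cumulants of the
noise can produce only certain rates. Barring a coincidence, which we call a
\emph{resonance}, these differ from the rates that appear in the autocovariances. The
coefficients of the latter rates are therefore the same as if the noise were i.i.d.\
Gaussian. The two sets of rates only have to be disjoint, so the noise terms may well be
the dominant ones.

Our results are as follows. They concern parameters that are regular and non-resonant. For
each noise in our two main classes, this excludes only a null set
(Proposition~\ref{p:gen}).
\begin{enumerate}
\item The noise-free coefficients determine $K$, $p$, the transition matrix, the
autoregressive coefficients and the regime variances, globally and by linear algebra
(Theorems~\ref{t:mom} and~\ref{t:id}).
\item Suppose that the noise is of \emph{finite type}, meaning that its fourth cumulants
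satisfy stable linear recurrences. Then a finite linear filter, which can be learned from
the data, cancels the noise terms exactly. Under mixing and moment conditions, this gives
consistent order selection and a $\sqrt n$-asymptotically normal estimator with a
consistent covariance estimator (Theorems~\ref{t:clt} and~\ref{t:cov}). No noise model,
starting value or bound on the orders is supplied.
\item Suppose that the noise has infinitely many modes, which accumulate only at zero.
Under the same mixing and moment conditions, a variant attains the rate $n^{-\gamma}$ for
any prescribed $\gamma<1/2$ (Theorem~\ref{t:rate}).
\end{enumerate}
The second result applies to all five noises in the simulation design of \cite{BBR1}. One
of them is not a martingale difference, and another is much more persistent than the
chain. The results are pointwise in the parameter and the noise, and they do not cover
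every mixing white noise.

Several of our tools are classical. The recurrence for the autocovariances goes back to
\cite{FZ01,ZS}. Fitting recurrences through Hankel matrices is the method of Prony and of
\cite{HK}. The product form in Definition~\ref{d:type} is a linear representation in the
sense of \cite{Sch}. Our reconstruction for $p\ge2$ resembles the cross-relation method of
\cite{XLTK}, and its final diagonalisation is in the spirit of \cite{AHK}.

Section~\ref{s:model} gives the model and the assumptions. Section~\ref{s:est} contains the
moment decomposition, the identification theorem and the estimator. The asymptotic theory
is in Sections~\ref{s:asy} and~\ref{s:cov}. Section~\ref{s:num} checks the assumptions on
the design of \cite{BBR1}, and Section~\ref{s:con} concludes. The proofs are in
Section~\ref{s:proofs}.

\section{Model and assumptions}\label{s:model}

Let $(\Delta_t)_{t\in\mathbb Z}$ be an unobserved stationary Markov chain on
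$\mathcal S=\{1,\dots,K\}$. Its transition matrix $P=(p_{ij})$ has positive entries, and
its invariant law is $\pi$. The weak ARHMC$(p)$ model is
\begin{equation}\label{e:model}
X_t=\sum_{l=1}^p a_l(\Delta_t)X_{t-l}+f(\Delta_t)\eta_t ,
\end{equation}
where $f$ does not vanish. The parameter $\theta\in\R^{Kp+K^2}$ consists of the $a_l(i)$,
the $p_{ij}$ with $j<K$, and the $f(i)^2$. The signs of $f$ are left out because they are
not identified even for Gaussian noise.

Put $A_l=\operatorname{diag}(a_l(i))$ and $V=\operatorname{diag}(f(i)^2)$. Let $e_1$ denote
a first coordinate vector, and let $\A(i)$ be the companion matrix of regime $i$. Then
$\mathbf X_t=(X_t,\dots,X_{t-p+1})'$ satisfies
$\mathbf X_t=\A(\Delta_t)\mathbf X_{t-1}+f(\Delta_t)\eta_te_1$. We write
$Z_t=(\mathbf X_t,\Delta_t)$.

\begin{itemize}
\item[$(\mathbf A_1)$] The process $(\eta_t)$ is strictly stationary and independent of
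$(\Delta_t)$, with $\E\eta_t=0$, $\E\eta_s\eta_t=1_{\{s=t\}}$ and $\E\eta_t^4<\infty$.
\item[$(\mathbf A_2)$] For some $\delta<1$,
$\|\A(\Delta_k)\cdots\A(\Delta_1)\|_{L^4}=O(\delta^k)$.
\end{itemize}
Individual regimes may be explosive. We work with the stationary solution
\begin{equation}\label{e:ma}
\mathbf X_t=\sum_{s\le t}\mathbf d_{t,s}\,\eta_s,\qquad
\mathbf d_{t,s}=\A(\Delta_t)\cdots\A(\Delta_{s+1})\,e_1f(\Delta_s),
\end{equation}
which converges absolutely in $L^4$. Let $d_{t,s}=e_1'\mathbf d_{t,s}$, and set
\[
N=Kp,\qquad c_h=\E X_0X_h,\qquad H(h)=(c_{h+l+k})_{0\le l,k<N}.
\]

\subsection{The modes of the noise}

For $h_1,h_2,h_3\ge0$, let
$\kappa(h_1,h_2,h_3)=\cum(\eta_0,\eta_{h_1},\eta_{h_1+h_2},\eta_{h_1+h_2+h_3})$.

\begin{definition}\label{d:type}
Let $0<\rho<1$, and let $\Sigma$ be a finite subset of the open unit disc that is closed
under conjugation. The noise has \emph{type $(\Sigma,\rho)$} if
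\begin{equation}\label{e:rep}
\kappa(h_1,h_2,h_3)=\ell\,S^{h_1}QS^{h_2}QS^{h_3}\xi ,
\end{equation}
where $S,Q$ are bounded operators on a complex Banach space $E$, $\xi\in E$,
$\ell\in E^*$, and $E=E'\oplus E''$ for closed $S$-invariant subspaces such that
\begin{itemize}
\item $E'$ is finite-dimensional and the eigenvalues of $S$ on $E'$ lie in $\Sigma$;
\item the spectral radius of $S$ on $E''$ is less than $\rho$.
\end{itemize}
The points of $\Sigma$ are the \emph{modes}. The noise is of \emph{finite type} if one can
take $E''=\{0\}$. In that case $\rho$ is arbitrary.
\end{definition}

Finite type means that $\kappa$ is a finite sum of products
$\gamma_1(h_1)\gamma_2(h_2)\gamma_3(h_3)$ of linear recurrent sequences with characteristic
roots in $\Sigma$. Indeed, the entries of $S^h$ are such sequences. Conversely, if
$\gamma_i(h)=\ell_iS_i^h\xi_i$, take $S=S_1\oplus S_2\oplus S_3$,
$Q=\xi_1\ell_2+\xi_2\ell_3$, $\ell=\ell_1$ and $\xi=\xi_3$, and represent sums by direct
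sums. Finite type is thus a fourth-order analogue of having ARMA autocovariances.

\begin{proposition}\label{p:ex}
A noise satisfying $(\mathbf A_1)$ is of finite type in each of the following cases.
\begin{itemize}
\item[(i)] It is $m$-dependent for some $m$. Then $\Sigma=\{0\}$.
\item[(ii)] It is a GARCH process of any order with symmetric i.i.d.\ innovations. For
GARCH$(1,1)$ with coefficients $\alpha,\beta$, one has $\Sigma=\{0,\alpha+\beta\}$.
\item[(iii)] It is an affine function of the stationary solution of
$\zeta_t=\Phi_t\zeta_{t-1}+\epsilon_t$, where the pairs $(\Phi_t,\epsilon_t)$ are i.i.d.\
with finite fourth moments and $\|\Phi_k\cdots\Phi_1\|_{L^4}\to0$.
\end{itemize}
Suppose instead that
\begin{itemize}
\item[(iv)] $\eta_t=g(\zeta_t)$ for a stationary Markov chain whose transition operator,
acting on centred $L^2$ functions, has a compact power and spectral radius less than one.
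\end{itemize}
Then there is a countable subset $\Sigma_\infty$ of the open unit disc such that, for every
$\rho\in(0,1)$, the noise has type $(\Sigma,\rho)$ for some finite
$\Sigma\subset\Sigma_\infty$. Every stable Gaussian VAR$(1)$ chain satisfies the condition
in (iv).
\end{proposition}

Case (iii) includes causal all-pass noises. It also includes the bilinear noise
$\eta_t=u_t+b\,u_{t-1}\eta_{t-2}$ with $b^4\E u_t^4<1$, through the state
$(\eta_t,u_t\eta_{t-1})$. Case (iv) includes log-normal stochastic volatility, with or
without leverage.

\subsection{Regular and non-resonant parameters}

Let $\V_d$ be the space of real functions $g(x,i)$ on $\R^p\times\mathcal S$ that are
homogeneous polynomials of degree $d$ in $x=(x_0,\dots,x_{p-1})'$. Define
$T_d:\V_d\to\V_d$ by
\[
T_dg(x,i)=\sum_j p_{ij}\,g(\A(j)x,j).
\]
Let $\Lambda_d$ be the set of complex eigenvalues of $T_d$. By $(\mathbf A_2)$, the sets
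$\Lambda_1,\Lambda_2,\Lambda_3$ lie in the open unit disc. Also $T_0=P$ and $\dim\V_1=N$.

A tilde marks the solution of \eqref{e:model} with the same $\theta$ and with i.i.d.\
$\mathcal N(0,1)$ noise. Let $\mathcal P$ be the transition operator of the Markov chain
$(\tilde Z_t)$. It preserves $\V_3\oplus\V_1$, acts as $T_1$ on $\V_1$, and induces $T_3$
on the quotient. When $\Lambda_1\cap\Lambda_3=\emptyset$, let
\[
W:\V_3\oplus\V_1\to\V_1
\]
be the spectral projection of $\mathcal P$ associated with $\Lambda_1$. It satisfies
$W\mathcal P=T_1W$.

For $p=1$ we identify the function $x^du(i)$ with the vector $u\in\R^K$. Then $T_d=PA_1^d$
and $W(x^3u)=xW_3u$, where $W_3$ is the solution of
\begin{equation}\label{e:syl}
T_1W_3-W_3T_3=3T_1V .
\end{equation}

\begin{definition}
The parameter $\theta$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The matrix $H(1)$ is invertible.
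\item[(R2)] $\Lambda_1\cap\Lambda_3=\emptyset$, and the $a_1(i)$ are distinct. We then
label the regimes so that $a_1(1)<\dots<a_1(K)$.
\item[(R3)] If $q\in\V_2$ and $W(x_jq)=0$ for $0\le j<p$, then $q=0$. For $p=1$ this says
that $W_3$ is invertible.
\item[(R4)] If $p=1$, the matrix $W_3T_2-PW_3+PV$ is invertible.
\end{itemize}
\end{definition}

These conditions involve $\theta$ only. Put
$\lambda_*=\min\{|\lambda|:\lambda\in\Lambda_1\}$, which is positive under (R1) by
Lemma~\ref{l:cov} below. Our remaining assumptions are the following.
\begin{itemize}
\item[$(\mathbf A_3)$] The parameter $\theta$ is regular.
\item[$(\mathbf A_4)$] The noise has type $(\Sigma,\rho)$ with $\rho<\lambda_*$.
\item[$(\mathbf A_5)$] (Non-resonance.) The set $\Lambda_1$ does not meet
\[
\mathcal R=\Lambda_3\cup
\{\sigma\mu:\ \sigma\in\Sigma,\ \mu\in\Lambda_0\cup\Lambda_1\cup\Lambda_2\}.
\]
\item[$(\mathbf A_6)$] For some $\nu>0$, $\E|\eta_t|^{8+4\nu}<\infty$, $(\mathbf A_2)$ holds
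in $L^{8+4\nu}$, and the strong mixing coefficients of the noise satisfy
$\sum_h\alpha_\eta(h)^{\nu/(2+\nu)}<\infty$.
\end{itemize}
Under $(\mathbf A_3)$, Assumption $(\mathbf A_4)$ holds for every noise in
Proposition~\ref{p:ex}. The modes may be arbitrarily close to the unit circle. The
conditions on the noise in $(\mathbf A_6)$ are those used for covariance estimation in
\cite[Theorem 4]{BBR1}.

\begin{proposition}\label{p:gen}
Fix $K$, $p$ and a finite subset $\Sigma$ of the open unit disc. Among the parameters
satisfying $(\mathbf A_2)$, those that violate $(\mathbf A_3)$ or $(\mathbf A_5)$ lie in the
zero set of a nonzero polynomial. Consequently, for each noise in Proposition~\ref{p:ex},
Assumptions $(\mathbf A_3)$--$(\mathbf A_5)$ hold at Lebesgue-almost every such parameter,
simultaneously for all $\rho<\lambda_*$.
\end{proposition}

\section{Estimation of the ARHMC$(p)$ model parameters}\label{s:est}

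Let $F$ be the shift on sequences indexed by $h\ge0$, so that $Fy(h)=y(h+1)$. A polynomial
$\chi$ \emph{annihilates} $y$ if $\chi(F)y=0$. Let $\varphi$ be the characteristic
polynomial of $T_1$, and put $b_k=T_1^kx_0\in\V_1$.

\begin{lemma}\label{l:cov}
Under $(\mathbf A_1)$ and $(\mathbf A_2)$, each $c_h$ is a rational function of $\theta$,
the polynomial $\varphi$ annihilates $(c_h)$, and
\begin{equation}\label{e:cov}
\E[X_{-j}\,b_k(Z_0)]=c_{j+k}\qquad(j,k\ge0).
\end{equation}
If (R1) also holds, then $T_1$ is invertible and $b_0,\dots,b_{N-1}$ is a basis of $\V_1$.
The matrix $C$ of $T_1$ in this basis satisfies $H(h)=H(0)C^h$, and $\varphi$ is the minimal
annihilator of $(c_h)$.
\end{lemma}

\begin{remark}\label{r:rank}
All the autocovariances are polynomials in $c_0,\dots,c_{N-1}$ and the $N$ coefficients of
$\varphi$. Their Jacobian in $\theta$ therefore has rank at most $2Kp$, and they are
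injective on no open set of parameters if $K>p$. For $p=1$, the rank $K^2+K$ required in
\cite[Theorems 2 and 3]{BBR1} can be reached only when $K=1$.
\end{remark}

\subsection{The noise-free part of the fourth moments}

Assume (R1) and (R2). Let $\mathcal G_t$ be generated by the chain and the Gaussian noise up
to time $t$. Suppose that a variable $U$ satisfies
$\E[U\mid\mathcal G_{-m}]=u(\tilde Z_{-m})$ for some $m\ge0$ and some
$u\in\V_3\oplus\V_1$. The function $u$ is unique, since $\tilde{\mathbf X}_t$ is a
nondegenerate Gaussian vector given the chain. Define
\[
\mathcal L(U)=T_1^{-m}Wu\in\V_1 .
\]
Increasing $m$ by one replaces $u$ by $\mathcal Pu$, so $\mathcal L(U)$ does not depend on
$m$. For $i,j\ge0$, define a linear operator on $\V_1$ by
\[
Y_{ij}\,g=\mathcal L\big(\tilde X_{-i}\tilde X_{-j}\,g(\tilde Z_0)\big).
\]
Any $m\ge\max(i,j)$ is admissible here, because $\mathcal P$ preserves parity and does not
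raise degrees. We identify $Y_{ij}$ with its matrix in the basis $(b_k)$. It depends on
$\theta$ only.

Put $r=N+2$. The fourth moments that we use are the $N\times N$ matrices
\[
M_{ij}(h)=\big(\E[X_{-h-r-l}\,X_{-i}X_{-j}X_k]\big)_{0\le l,k<N},
\qquad 0\le i,j\le r,\quad h\ge0 .
\]
We write $M(h)$ for the vector of all their entries.

\begin{theorem}\label{t:mom}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, and let the noise have type $(\Sigma,\rho)$. Then
\begin{equation}\label{e:dec}
M_{ij}(h)=H(h+r)\,Y_{ij}+R_{ij}(h)+O(\rho^h),
\end{equation}
where the real sequences $R_{ij}$ are annihilated by a real monic polynomial $\chi$ with all
its roots in $\mathcal R$. For a noise of finite type, the term $O(\rho^h)$ is absent.
\end{theorem}

The proof is in Section~\ref{s:pmom}.

\subsection{Identification}

For $s=2$, and for $s=p$ when $p\ge2$, consider the linear map on $(\R^N)^s$ given by
\[
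\mathbf K_s(g_0,\dots,g_{s-1})=\big(Y_{0j}\,g_i-Y_{ij}\,g_0\big)_{1\le i<s,\ 0\le j\le r}.
\]

\medskip\noindent\textbf{Algorithm 1 (reconstruction).} The input is $(c_h)$, $C$ and
$(Y_{ij})_{0\le i,j\le r}$.
\begin{enumerate}
\item Let $k_0=\dim\ker\mathbf K_2$. Put $(K,p)=(N,1)$ if $k_0=0$, and
$(K,p)=(k_0,N/k_0)$ otherwise.
\item If $p=1$, put $U_0=I$, $B_j=C^jY_{0j}$ for $0\le j\le3$, and
\begin{gather}
B_{-1}=\begin{pmatrix}B_0&B_1\end{pmatrix}
\begin{pmatrix}B_1&B_2\\B_2&B_3\end{pmatrix}^{-1}
\begin{pmatrix}B_0\\B_1\end{pmatrix},\label{e:back}\\
\bar A_1=(2B_{-1}C-C^{-1}B_1)^{-1}B_0,\qquad \bar P=C\bar A_1^{-1}.\notag
\end{gather}
If $p\ge2$, take a matrix whose columns form a basis of $\ker\mathbf K_p$, and cut it into
$N\times K$ blocks $U_0,\dots,U_{p-1}$. Place these side by side to form an $N\times N$
matrix $\mathbf U$. Cut $\mathbf U^{-1}C\mathbf U$ into $K\times K$ blocks
$(\Gamma_{lm})_{0\le l,m<p}$. Put $\bar P=\Gamma_{01}$ and
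$\bar A_l=\bar P^{-1}\Gamma_{l-1,0}$.
\item Let $\Pi_1,\dots,\Pi_K$ be the spectral projections of $\bar A_1$, in increasing order
of the eigenvalues. Put $y=(U_0'U_0)^{-1}U_0'e_1$ and $J=(\Pi_1y,\dots,\Pi_Ky)$. Return
\begin{gather*}
P=J^{-1}\bar PJ,\qquad a_l(i)=(J^{-1}\bar A_lJ)_{ii},\\
f(i)^2=\frac1{\pi_i}\sum_{k=0}^{N-1}(U_0J)_{ki}\Big(c_k-\sum_{l=1}^pa_l(i)c_{k+l}\Big),
\end{gather*}
where $\pi'=\mathbf 1'(I-P+\mathbf 1\mathbf 1')^{-1}$.
\end{enumerate}

\begin{theorem}\label{t:id}
\emph{(a)} Under $(\mathbf A_1)$--$(\mathbf A_3)$, Algorithm 1 is well defined and returns
$K$, $p$ and $\theta$.

\emph{(b)} Suppose that two models each satisfy $(\mathbf A_1)$--$(\mathbf A_5)$, with
possibly different orders, noises and modes. If their observed processes have the same
moments of orders two and four, then they have the same $K$, $p$ and $\theta$.
\end{theorem}

The proof is in Section~\ref{s:pid}.

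\subsection{The estimator}

We observe $X_1,\dots,X_n$. Each product moment is estimated by the average of all its
translates that fit in the sample, and a hat denotes such an estimate. Let
$m_n=\lceil\log n\rceil$.

Given estimates $\hat y(h)$ of a vector sequence, let $\hat D$ be the least $d\le m_n$ for
which the block matrix $(\hat y(i+j))_{0\le i\le m_n,\,0\le j\le d}$ has least singular
value at most $1/\log n$. The \emph{fitted recurrence} of $\hat y$ is the monic polynomial
$\psi$ of degree $\hat D$ that minimises $\sum_{0\le h<\hat D}|\psi(F)\hat y(h)|^2$.

\medskip\noindent\textbf{Algorithm 2 (estimation).}
\begin{enumerate}
\item Let $\hat\varphi$ be the fitted recurrence of $(\hat c_h)$, and use its degree as $N$.
Put $\hat C=\hat H(0)^{-1}\hat H(1)$.
\item Let $\hat\psi$ be the fitted recurrence of $\hat\varphi(F)\hat M$. Put
\[
\hat Y_{ij}=\{\hat\psi(F)\hat H(r)\}^{-1}\,\hat\psi(F)\hat M_{ij}(0).
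\]
\item Run Algorithm 1 on these estimates, with two changes. Let $k_0$ be the number of
singular values of $\hat{\mathbf K}_2$ that are at most $1/\log n$. Replace
$\ker\mathbf K_p$ by the right singular subspace of $\hat{\mathbf K}_p$ for its $K$ smallest
singular values. Call the output $(\hat K,\hat p,\hat\theta_n)$.
\end{enumerate}
If a step is undefined, the output is set to an arbitrary fixed value. Step 2 has an
instrumental-variable reading: it looks for a linear filter of the past whose products with
later cubic terms have expectations free of the noise cumulants.

\section{Asymptotic properties}\label{s:asy}

\subsection{Consistency and asymptotic normality}

For a noise of finite type, let $D$ be the degree of the minimal annihilator of
$\varphi(F)M$. It is finite by Theorem~\ref{t:mom}. Let $\boldsymbol\mu$ be the vector
formed by $c_0,\dots,c_{3N+D}$ and $M(0),\dots,M(2D+N)$. Let $\Upsilon_t$ be the vector of
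the corresponding products, each translated to start at time $t$, so that
$\E\Upsilon_t=\boldsymbol\mu$. Once $N,D,K,p$ are fixed, Algorithm 2 computes an explicit
function $\Psi$ of $\hat{\boldsymbol\mu}$.

\begin{theorem}\label{t:clt}
Assume $(\mathbf A_1)$--$(\mathbf A_6)$, with a noise of finite type. Then
$\mathbb P(\hat K=K,\ \hat p=p)\to1$, the function $\Psi$ is smooth near $\boldsymbol\mu$,
and
\[
\sqrt n\,(\hat\theta_n-\theta)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Omega).
\]
Here $\Omega=\dot\Psi(\boldsymbol\mu)\,\mathcal I\,\dot\Psi(\boldsymbol\mu)'$, where
$\dot\Psi$ is the Jacobian matrix and
$\mathcal I=\sum_{h\in\mathbb Z}\Cov(\Upsilon_0,\Upsilon_h)$.
\end{theorem}

The proof is in Section~\ref{s:pclt}.

\subsection{Noises with infinitely many modes}

If $E''\ne\{0\}$, a finite filter need not cancel the noise. We then combine filtering with
a logarithmic delay. Given $\rho$, put $L=\lceil\log n/(2|\log\rho|)\rceil$. Consider the
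real polynomials $\beta$ of degree at most $m_n$ with $\sum_k|\beta_k|\le m_n$. Among them,
let $\hat\beta$ be the minimiser of least Euclidean norm of the convex criterion
\[
\sum_{h=L}^{L+m_n}\big|\{(1+\beta\hat\varphi)\hat\varphi\}(F)\,\hat M(h)\big|^2 .
\]
Replace Step 2 of Algorithm 2 by
\[
\hat Y_{ij}=\hat H(L+r)^{-1}\,(1+\hat\beta\hat\varphi)(F)\,\hat M_{ij}(L),
\]
and call the resulting estimator $\hat\theta_{n,\rho}$.

\begin{theorem}\label{t:rate}
Assume $(\mathbf A_1)$--$(\mathbf A_6)$, and use the value of $\rho$ in $(\mathbf A_4)$. The
modified algorithm selects $K$ and $p$ with probability tending to one, and
\[
\hat\theta_{n,\rho}-\theta=O_{\mathbb P}(n^{-\gamma})
\quad\text{for every}\quad
\gamma<\frac12\Big(1-\frac{\log\lambda_*}{\log\rho}\Big).
\]
\end{theorem}

The proof is in Section~\ref{s:prate}. For the noises of Proposition~\ref{p:ex}(iv) and
almost every $\theta$, all $\rho<\lambda_*$ are admissible. Any $\gamma<1/2$ is then
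attained by taking $\rho$ small enough, depending on $\gamma$ and $\lambda_*$.

\subsection{An example with resonance}\label{s:res}

Theorem~\ref{t:id}(b) is false without $(\mathbf A_5)$, even for noises of finite type. Take
$K=2$, $p=1$, $A_1=\operatorname{diag}(-1/2,1/2)$, $p_{11}=p_{22}=3/4$, $V=I$, and i.i.d.\
Gaussian noise. Then $T_1^2=I/8$, $T_3=T_1/4$ and $W_3=4I$, and the matrix in (R4) is $-2P$.
Given the chain, $X_t$ has variance $4/3$. Hence $c_1=0$, and $c_{h+2}=c_h/8$ for $h\ge0$.
This model satisfies $(\mathbf A_1)$--$(\mathbf A_5)$ with $\Sigma=\emptyset$.

These autocovariances show that $\varepsilon_t=X_t-X_{t-2}/8$ is a weak white noise. The
same process is therefore a weak ARHMC$(2)$ process with one regime. In this second
representation, (R1) is unchanged, and (R2) holds because $\Lambda_1=\{\pm8^{-1/2}\}$ and
$\Lambda_3=\{\pm8^{-3/2}\}$. Section~\ref{s:pgen} shows that (R3) then holds because there
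is only one regime. Section~\ref{s:pex} shows that $(\varepsilon_t)$, once standardised, is
of finite type. The second representation thus satisfies $(\mathbf A_1)$--$(\mathbf A_4)$,
and the two have the same law but different numbers of regimes.

\section{Estimation of the asymptotic covariance matrix}\label{s:cov}

Form $\Psi$ and $\Upsilon_t$ with the orders selected by Algorithm 2. Let
$\hat\Gamma_\Upsilon(h)$ be the usual mean-corrected sample autocovariances of the available
$\Upsilon_t$. Following \cite{NW}, put
\[
\hat{\mathcal I}=\sum_{|h|<q_n}\Big(1-\frac{|h|}{q_n}\Big)\hat\Gamma_\Upsilon(h),\qquad
\hat\Omega=\dot\Psi(\hat{\boldsymbol\mu})\,\hat{\mathcal I}\,
\dot\Psi(\hat{\boldsymbol\mu})' .
\]

\begin{theorem}\label{t:cov}
Under the assumptions of Theorem~\ref{t:clt}, let the integers $q_n$ satisfy $q_n\to\infty$
and $q_n=o(n^{1/3})$. Then $\hat\Omega\to\Omega$ in probability.
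\end{theorem}

The proof is in Section~\ref{s:pclt}. Wald intervals are therefore asymptotically valid for
every smooth function of $\theta$ whose asymptotic variance is positive.

\section{Numerical illustration of the assumptions}\label{s:num}

The simulations of \cite{BBR1} use $p=1$, $A_1=\operatorname{diag}(-0.4,0.3)$,
$p_{11}=0.3$, $p_{21}=0.2$ and $V=\operatorname{diag}(1,0.25)$. Standardising the noise
multiplies $V$ by a constant, which affects none of our conditions. After rounding,
\[
\Lambda_0=\{1,\,0.1\},\quad \Lambda_1=\{0.185,\,-0.065\},\quad
\Lambda_2=\{0.106,\,0.014\},\quad \Lambda_3=\{0.0144,\,-0.012\},
\]
and
\[
\det H(0)\approx0.0025,\qquad
W_3\approx\begin{pmatrix}4.136&-0.877\\0.324&0.531\end{pmatrix},\qquad
\det(W_3T_2-PW_3+PV)\approx0.22 .
\]
The parameter is therefore regular.

With $(u_t)$ i.i.d.\ standard normal, four of the noises are $u_t$, $u_tu_{t-1}$,
$u_t^2u_{t-1}$ and $u_t/(1+|u_{t-1}|)$. They are $1$-dependent and have all moments. The
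fifth is a Gaussian GARCH$(1,1)$ process with $\alpha=0.1$ and $\beta=0.5$. It is
geometrically mixing, and it has a tenth moment because
$\E(0.1u_t^2+0.5)^5\approx0.17<1$ \cite{FZ19}. For this noise
\[
\mathcal R\approx\{0.6,\ 0.111,\ 0.064,\ 0.06,\ 0.0144,\ 0.008,\ 0,\ -0.012,\ -0.039\},
\]
which does not meet $\Lambda_1$. Theorems~\ref{t:clt} and~\ref{t:cov} thus apply to all five
noises. The GARCH mode $0.6$ is much larger than the second eigenvalue of $P$ and than both
autocovariance roots.

\section{Conclusion}\label{s:con}

Autocovariances are robust to dependence in the noise, but they cannot identify a centred
weak ARHMC$(p)$ model with $K>p$. For non-resonant noise of finite type, a filtered set of
fourth moments has the same robustness. It identifies every regular model together with its
orders and, under $(\mathbf A_6)$, leads to inference at the parametric rate.

We make no claim of efficiency or of uniform validity, and we have not studied finite-sample
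behaviour. The formulas become ill-conditioned near a resonance and when $\lambda_*$ is
small. Noises with polynomially decaying fourth cumulants are outside our assumptions.

\section{Proofs}\label{s:proofs}

\subsection{Proofs of Lemma~\ref{l:cov} and Theorem~\ref{t:mom}}\label{s:pmom}

\begin{proof}[Proof of Lemma~\ref{l:cov}]
By $(\mathbf A_1)$ and \eqref{e:ma}, $\E[X_s\eta_{t+1}\mid\Delta]=0$ for $s\le t$. Together
with the Markov property of the chain, this gives
\begin{align*}
\E[X_s\,g(Z_{t+1})]&=\E[X_s\,T_1g(Z_t)] &&(g\in\V_1,\ s\le t),\\
\E\,g(Z_1)&=\E\,T_2g(Z_0)+\sum_i\pi_if(i)^2g(e_1,i) &&(g\in\V_2).
\end{align*}
The first identity yields \eqref{e:cov}, and the Cayley--Hamilton theorem then gives
$\varphi(F)c=0$. The second identity and stationarity yield
\begin{equation}\label{e:rat}
c_h=\sum_i\pi_if(i)^2\,\{(I-T_2)^{-1}(x_0b_h)\}(e_1,i),
\end{equation}
which is rational in $\theta$.

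By \eqref{e:cov}, $H(h)_{lk}=\E[X_{-l}\,T_1^hb_k(Z_0)]$. Under (R1), the $N$ functions
$T_1b_k$ are therefore linearly independent. So $(b_k)$ is a basis, $T_1$ is invertible, and
$H(h)=H(0)C^h$. As $H(0)$ is invertible, no nonzero polynomial of degree below $N$
annihilates $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mom}]
By stationarity, each entry of $M_{ij}(h)$ has the form
$\E[X_0X_{h+\tau_1}X_{h+\tau_2}X_{h+\tau_3}]$ with fixed $\tau_1,\tau_2,\tau_3\ge0$. Insert
\eqref{e:ma}. Write each fourth moment of the noise as the sum of its three pairings and its
cumulant. The pairings are those of Gaussian white noise. Hence the entry equals the
corresponding moment of $\tilde X$ plus
\begin{equation}\label{e:cum}
k(h)=\sum_{s_0\le0}\ \sum_{\substack{s_m\le h+\tau_m\\ m=1,2,3}}
\E\Big[d_{0,s_0}\prod_{m=1}^3d_{h+\tau_m,s_m}\Big]
\cum(\eta_{s_0},\eta_{s_1},\eta_{s_2},\eta_{s_3}).
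\end{equation}
All the series converge absolutely, by $(\mathbf A_2)$ and H\"older's inequality.

\medskip\noindent$\diamond$ \emph{The Gaussian part.} Write
$\E[\tilde X_{-i}\tilde X_{-j}\tilde X_k\mid\mathcal G_{-r}]=u(\tilde Z_{-r})$. The $(l,k)$
entry of the Gaussian part is $\E[\tilde X_0\,\mathcal P^{h+l}u(\tilde Z_0)]$. Since
$\E[\tilde X_k\mid\mathcal G_0]=b_k(\tilde Z_0)$, we have
\[
Wu=T_1^rY_{ij}b_k=\sum_m(Y_{ij})_{mk}\,b_{r+m}.
\]
By \eqref{e:cov}, the term $Wu$ contributes $\{H(h+r)Y_{ij}\}_{lk}$. On $\ker W$ the operator
$\mathcal P$ is similar to $T_3$. The contribution of $u-Wu$ is therefore annihilated by the
characteristic polynomial of $T_3$.

\medskip\noindent$\diamond$ \emph{A state vector for the cumulant part.} Let
$\mathbf s=(s_0,\dots,s_d)$, with $0\le d\le3$, be a list of times not exceeding $h$. Let
$\bar s$ be the largest of them, and let $h_1,\dots,h_d$ be the successive gaps of their
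increasing rearrangement. Define
\[
w_h(\mathbf s)=
\begin{cases}
\ell\,S^{h_1}Q\cdots S^{h_d}Q\,S^{h-\bar s}\in E^*,& d\le2,\\
\kappa(h_1,h_2,h_3)\in\mathbb C,& d=3 .
\end{cases}
\]
For $d=0$ this means $\ell S^{h-s_0}$. These quantities are symmetric in the times. They are
uniformly bounded, because the spectral radius of $S$ is less than one. Moreover
$w_{h+1}(\mathbf s)=S_dw_h(\mathbf s)$, where $S_d=S^*$ for $d\le2$ and $S_3=1$. Formula
\eqref{e:rep} also gives the following property.
\begin{itemize}
\item[$(*)$] Append times $h+t_1,\dots,h+t_m\in(h,h+t]$ to $\mathbf s$, with $d+m\le3$. The
value of $w_{h+t}$ at the longer list is the image of $w_h(\mathbf s)$ under a bounded linear
map that depends only on $d,t,t_1,\dots,t_m$.
\end{itemize}
For $g\in\V_d$, let $\check g(\,\cdot\,;i)$ be the symmetric $d$-linear form associated with
$g(\cdot,i)$. For $h\ge0$ and $0\le d\le3$, put
\[
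z_h^d(g)=\sum_{s_0\le0}\ \sum_{s_1,\dots,s_d\le h}
\E\big[d_{0,s_0}\,\check g(\mathbf d_{h,s_1},\dots,\mathbf d_{h,s_d};\Delta_h)\big]\,
w_h(s_0,\dots,s_d).
\]
The series converges absolutely and is linear in $g$. We extend it linearly to the
complexification of $\V_d$. The state $z_h=(z_h^0,\dots,z_h^3)$ then belongs to a finite
product of copies of $E^*$ and $\mathbb C$.

\medskip\noindent$\diamond$ \emph{Its dynamics.} We have
$\mathbf d_{h+1,s}=\A(\Delta_{h+1})\mathbf d_{h,s}$ for $s\le h$, and
$\mathbf d_{h+1,h+1}=f(\Delta_{h+1})e_1$. Sort the terms of $z_{h+1}^d(g)$ by the number $d'$
of the times $s_1,\dots,s_d$ that are at most $h$. Conditioning on $(\Delta_s)_{s\le h}$ and
using $(*)$ gives
\begin{equation}\label{e:dyn}
z_{h+1}^d(g)=S_d\,z_h^d(T_dg)+\sum_{d'<d}L_{dd'}\,z_h^{d'}(T_{dd'}g).
\end{equation}
Here the $L_{dd'}$ are bounded linear maps, and $T_{dd'}:\V_d\to\V_{d'}$ is given by
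\[
T_{dd'}g(x,i)=\binom d{d'}\sum_jp_{ij}\,
\check g\big(\underbrace{\A(j)x,\dots,\A(j)x}_{d'},\,f(j)e_1,\dots,f(j)e_1;\,j\big).
\]
None of these maps depends on $h$. Thus $z_h=G^hz_0$ for a bounded operator $G$.

Choose complex bases that triangularise the $T_d$. By \eqref{e:dyn}, $G$ becomes a finite
triangular matrix of bounded operators. Its diagonal entries are the operators $\mu S^*$ with
$\mu\in\Lambda_0\cup\Lambda_1\cup\Lambda_2$, and the scalars $\mu\in\Lambda_3$. In particular,
the block of degree one contributes the eigenvalues of $T_1$ only in products with $S^*$.

\medskip\noindent$\diamond$ \emph{The output.} In \eqref{e:cum}, fix the set of indices $m$
with $s_m>h$, and fix the values $s_m-h$ for these indices. There are finitely many such
choices, and they do not depend on $h$. For these indices, $d_{h+\tau_m,s_m}$ is a function of
the chain after time $h$. For each of the remaining $d$ indices,
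\[
d_{h+\tau_m,s_m}=e_1'\A(\Delta_{h+\tau_m})\cdots\A(\Delta_{h+1})\,\mathbf d_{h,s_m}.
\]
The conditional expectation of the product, given $(\Delta_s)_{s\le h}$, is therefore a
$d$-linear form in the $\mathbf d_{h,s_m}$ whose coefficients are fixed functions of
$\Delta_h$. We may symmetrise this form, because $w_h$ and the range of summation are
symmetric. By $(*)$, the corresponding part of \eqref{e:cum} is a fixed bounded linear
functional of $z_h^d$. Summing over the choices gives $k(h)=\omega(G^hz_0)$ for a bounded linear
functional $\omega$.

\medskip\noindent$\diamond$ \emph{Conclusion.} If the noise is of finite type, $G$ is a finite
matrix with eigenvalues in $\mathcal R$. Its characteristic polynomial annihilates $k$.

In general, let $\rho_1<\rho$ be the spectral radius of $S$ on $E''$. Since $|\mu|\le1$, each
$(z-\mu S^*)^{-1}$ is meromorphic in $|z|>\rho_1$, with poles in $\mu\Sigma$. By triangular
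inversion, $(z-G)^{-1}$ is meromorphic there too, with poles in $\mathcal R$. In the formula
\[
k(h)=\frac1{2\pi\mathrm i}\oint z^h\,\omega\big((z-G)^{-1}z_0\big)\,dz,
\]
shrink the contour from a large circle to a circle of radius in $(\rho_1,\rho)$ that avoids
$\mathcal R$. The remaining integral is $O(\rho^h)$. The residue at a pole $z$ is $z^h$ times a
polynomial in $h$.

Finally, take real parts. Let $\chi$ be the product of the finitely many annihilators obtained
and of their conjugates. Its roots lie in $\mathcal R$, which is closed under conjugation.
\end{proof}

\subsection{Proof of Theorem~\ref{t:id}}\label{s:pid}

For part (a), we first show that Step 1 is correct and that Step 2 has the following outcome.
There is an invertible $K\times K$ matrix $\Xi$ such that
\begin{equation}\label{e:sim}
\bar P=\Xi^{-1}P\Xi,\qquad \bar A_l=\Xi^{-1}A_l\Xi,
\end{equation}
and such that, for $v\in\R^K$, the vector $U_0v$ lists the coordinates of the function
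$x_0\,(\Xi v)(i)$ in the basis $(b_k)$. Note that $P$ and all the $\A(i)$ are invertible,
because $T_1$ is.

\medskip\noindent$\diamond$ \emph{The case $p\ge2$.} Let $s\in\{2,p\}$ and $1\le i<s$. Put
$q=x_0g_i-x_ig_0\in\V_2$. Then
\[
Y_{0j}g_i-Y_{ij}g_0=\mathcal L\big(\tilde X_{-j}\,q(\tilde Z_0)\big),
\]
and this equals $W(x_jq)$ when $j<p$. By (R3), $(g_0,\dots,g_{s-1})$ lies in
$\ker\mathbf K_s$ if and only if $x_0g_i=x_ig_0$ for $1\le i<s$. The relation for $i=1$ forces
$x_0$ to divide $g_0$. Hence
\[
\ker\mathbf K_s=\{(x_0u,\dots,x_{s-1}u):u\in\R^K\},
\]
so $k_0=K$. A basis of $\ker\mathbf K_p$ corresponds to the columns of an invertible matrix
$\Xi$. The functions $x_lu$, with $u$ a column of $\Xi$, form a basis of $\V_1$, so
$\mathbf U$ is invertible. Now \eqref{e:sim} follows from
\[
T_1(x_1u)=x_0\,Pu,\qquad T_1(x_0u)=\sum_{l=1}^px_{l-1}\,PA_lu .
\]

\medskip\noindent$\diamond$ \emph{The case $p=1$.} The formulas in Step 2 commute with a common
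change of basis. We may therefore compute in the coordinates $xu\leftrightarrow u$, in which $C$
becomes $T_1=PA_1$, and let $\Xi$ be the change of basis.

On functions $u_0+x^2u_2$, the operator $\mathcal P$ has the invertible matrix $\mathcal M$
below. We also set
\[
\mathcal M=\begin{pmatrix}P&PV\\0&T_2\end{pmatrix},\qquad
\mathsf c=\begin{pmatrix}I&W_3\end{pmatrix},\qquad
\mathsf b=\begin{pmatrix}0\\I\end{pmatrix}.
\]
Multiplying by $x$ and then applying $W$ has matrix $\mathsf c$. Taking $m=j$ in the definition
of $\mathcal L$ thus gives $B_j=\mathsf c\mathcal M^j\mathsf b$ for $j\ge0$. Consider
\[
\mathcal O=\begin{pmatrix}\mathsf c\\ \mathsf c\mathcal M\end{pmatrix}
=\begin{pmatrix}I&W_3\\P&PV+W_3T_2\end{pmatrix},\qquad
\mathcal C=\begin{pmatrix}\mathsf b&\mathcal M\mathsf b\end{pmatrix}
=\begin{pmatrix}0&PV\\I&T_2\end{pmatrix}.
\]
The matrix $\mathcal C$ is invertible, and $\mathcal O$ is invertible by (R4). The three factors
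in \eqref{e:back} are $\mathsf c\,\mathcal C$, $(\mathcal O\mathcal M\mathcal C)^{-1}$ and
$\mathcal O\mathsf b$. Hence
\[
B_{-1}=\mathsf c\mathcal M^{-1}\mathsf b=(W_3-V)T_2^{-1}.
\]
Using $T_2=T_1A_1$ and then \eqref{e:syl}, we obtain
\[
B_{-1}T_1A_1=W_3-V,\qquad B_1A_1=T_1V+W_3T_3=T_1(W_3-2V).
\]
Eliminating $V$ gives
\[
(2B_{-1}T_1-T_1^{-1}B_1)A_1=W_3=B_0 .
\]
Since $W_3$ is invertible by (R3), this proves \eqref{e:sim}.

It remains to check that $k_0=0$. Suppose that $(xu,xv)\in\ker\mathbf K_2$, and put
$U=\tilde X_0^2v(\Delta_0)-\tilde X_{-1}\tilde X_0u(\Delta_0)$. Then
$\E[U\mid\mathcal G_{-1}]$ is an even quadratic function of $\tilde Z_{-1}$, with coefficient
vector $\mathsf y=(PVv,\ T_2v-T_1u)$. For $j=1,2$,
\[
0=\mathcal L(\tilde X_{-j}U)=T_1^{-j}\,\mathsf c\,\mathcal M^{j-1}\mathsf y .
\]
So $\mathcal O\mathsf y=0$. This gives $v=0$ and then $u=0$.

\medskip\noindent$\diamond$ \emph{Step 3.} The function $x_0=b_0$ has coordinates $e_1$, so
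$y=\Xi^{-1}\mathbf 1$. By \eqref{e:sim} and (R2), $\Pi_iy$ is the $i$th column of $\Xi^{-1}$.
Thus $J=\Xi^{-1}$, and the formulas for $P$ and $a_l(i)$ are correct. The $i$th column of $U_0J$
lists the coordinates of $x_01_{\{i\}}$. By \eqref{e:cov},
\[
\sum_k(U_0J)_{ki}\Big(c_k-\sum_la_l(i)c_{k+l}\Big)
=\E\big[f(i)\eta_0X_01_{\{\Delta_0=i\}}\big]=\pi_if(i)^2 .
\]
This proves (a).

\medskip\noindent$\diamond$ \emph{Part (b).} By Lemma~\ref{l:cov}, the two models share $N$,
$\varphi$, $C$ and $\lambda_*$. Mark the quantities of the second model by a dagger. Subtract
the two versions of \eqref{e:dec} and apply $(\chi\chi^\dagger)(F)$. With
$\bar\rho=\max(\rho,\rho^\dagger)<\lambda_*$, this gives
\[
H(h+r)\,(\chi\chi^\dagger)(C)\,(Y_{ij}-Y_{ij}^\dagger)=O(\bar\rho^{\,h}).
\]
For any $\lambda\in(\bar\rho,\lambda_*)$ we have $H(h+r)^{-1}=O(\lambda^{-h})$. The matrix
$(\chi\chi^\dagger)(C)$ is invertible by $(\mathbf A_5)$. Letting $h\to\infty$ gives
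$Y_{ij}=Y_{ij}^\dagger$, and (a) completes the proof. \qed

\subsection{Proofs of Theorems~\ref{t:clt} and~\ref{t:cov}}\label{s:pclt}

We use three standard facts.
\begin{itemize}
\item The mixing coefficients of the pair $(\Delta,\eta)$ satisfy
$\alpha\le\alpha_\Delta+\alpha_\eta$ \cite[Theorem 5.1]{Bra}. As $\alpha_\Delta$ decays
geometrically, $(\mathbf A_6)$ gives $\sum_h\alpha(h)^{\nu/(2+\nu)}<\infty$.
\item If $U$ and $U'$ depend on the past and the future of this pair, separated by a gap $h$,
then $|\Cov(U,U')|$ is at most a universal constant times
$\|U\|_{2+\nu}\|U'\|_{2+\nu}\,\alpha(h)^{\nu/(2+\nu)}$ \cite{Dav}.
\item A bounded stationary sequence with summable strong mixing coefficients satisfies the
central limit theorem, with its long-run variance \cite{Ibr}.
\end{itemize}
The truncation argument below is of the kind used in \cite{FZ98,BBR1}.

\begin{lemma}\label{l:prob}
Assume $(\mathbf A_1)$ and $(\mathbf A_6)$.
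\begin{itemize}
\item[(a)] A sample moment of order two or four whose times span $s\le n/2$ has variance
$O((s+1)/n)$, uniformly in the times.
\item[(b)] For a fixed finite vector $\Upsilon_t$ of such products,
$\sqrt n(\hat{\boldsymbol\mu}-\boldsymbol\mu)\to\mathcal N(0,\mathcal I)$ in law. If
$q_n\to\infty$ and $q_n=o(n^{1/3})$, then $\hat{\mathcal I}\to\mathcal I$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal F_a^b$ be generated by the pairs $(\Delta_t,\eta_t)$ with $a\le t\le b$. Consider
a stationary scalar sequence $(U_t)$ with the following properties, for some constant $c$:
$U_t$ is $\mathcal F_{-\infty}^{t+s}$-measurable, $\|U_t\|_{2+\nu}\le c$, and for each $m\ge0$
some $\mathcal F_{t-m}^{t+s}$-measurable $U_t^{(m)}$ satisfies
$\|U_t-U_t^{(m)}\|_{2+\nu}\le c\delta^m$.

For $h>s$, replace $U_h$ by $U_h^{(m)}$ with $m=\lfloor(h-s)/2\rfloor$, and apply the covariance
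inequality. For $0\le h\le s$, use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{e:sum}
\sum_{h\in\mathbb Z}|\Cov(U_0,U_h)|\le c'(s+1)\,\|U_0\|_{2+\nu},
\end{equation}
where $c'$ depends only on $c$, $\delta$, $\nu$ and the mixing coefficients. By truncation of
\eqref{e:ma} and H\"older's inequality, the products in (a) have these properties with a common
constant $c$. This proves (a).

For (b), it suffices to treat a scalar linear combination $U_t$, by the Cram\'er--Wold device and
polarisation. The differences between averaging ranges contribute $O_{\mathbb P}(1/n)$. Let
$[x]_k=\max(-k,\min(x,k))$, and split
\[
U_t=U_t'+U_t'',\qquad U_t'=[U_t^{(k)}]_k .
\]
Then $\|U_0''\|_{2+\nu}\to0$ as $k\to\infty$. The sequence $U''$ has the properties above
uniformly in $k$, with approximants $U_t^{(m)}-[U_t^{(m\wedge k)}]_k$. By \eqref{e:sum},
$\varepsilon_k=\sum_h|\Cov(U_0'',U_h'')|\to0$.

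The bounded sequence $U'$ satisfies the central limit theorem. The normalised sum of $U''$ has
variance at most $\varepsilon_k$. The long-run standard deviations of $U$ and $U'$ differ by at
most $\sqrt{\varepsilon_k}$. Letting $n\to\infty$ and then $k\to\infty$ proves the limit law.

For the covariance estimator, let $n'$ be the number of available terms, and first centre at the
true mean. Then
\[
\hat{\mathcal I}(U)=\frac1{n'q_n}\sum_{j\in\mathbb Z}
\Big(\sum_{j<t\le j+q_n,\ 1\le t\le n'}(U_t-\E U_t)\Big)^2 ,
\]
so $\hat{\mathcal I}^{1/2}$ is a seminorm. Also $\E\,\hat{\mathcal I}(U'')\le\varepsilon_k$. For
fixed $k$, \eqref{e:sum} shows that each sample autocovariance of $U'$ at a lag below $q_n$ has
mean squared error $O(q_n/n)$. Hence $\hat{\mathcal I}(U')$ equals the long-run variance of $U'$
up to $o(1)+O_{\mathbb P}(q_n^{3/2}n^{-1/2})$. The triangle inequality gives consistency.
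Centring at the sample mean changes $\hat{\mathcal I}^{1/2}$ by $O_{\mathbb P}(\sqrt{q_n/n})$.
\end{proof}

\begin{lemma}\label{l:prony}
Let a vector sequence $y$ have minimal monic annihilator $\psi$, of degree $D$. Suppose that
$\max_{h\le2m_n}|\hat y(h)-y(h)|=O_{\mathbb P}(n^{-1/3})$. Then $\mathbb P(\hat D=D)\to1$. On this
event the fitted recurrence is a function of $(\hat y(h))_{h<2D}$. This function is smooth near
the true values and equals $\psi$ at them.
\end{lemma}

\begin{proof}
Suppose that $\deg\beta<D$ and that $\beta(F)y(h)=0$ for all $h<D$. Since $\psi$ annihilates
$\beta(F)y$, this sequence vanishes identically, and so $\beta=0$. Thus $(y(i+j))_{i,j<D}$ has
full column rank.

For $d<D$, the least singular value of the true test matrix is therefore bounded away from zero.
For $d=D$ it is zero. Estimation changes these values by
$O_{\mathbb P}(m_nn^{-1/3})=o_{\mathbb P}(1/\log n)$, which proves the first claim. The second
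follows from the least squares formula with a design of full rank.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:clt} and~\ref{t:cov}]
By Lemma~\ref{l:prob}(a), any deterministic family of $O(\log n)$ sample moments, each of span
$O(\log n)$, has maximal error
\begin{equation}\label{e:unif}
O_{\mathbb P}(n^{-1/2}\log n).
\end{equation}
By Lemmas~\ref{l:cov} and~\ref{l:prony}, Step 1 of Algorithm 2 finds $N$ with probability tending
to one, and $\hat\varphi-\varphi=O_{\mathbb P}(n^{-1/2})$. The sequence $M$ is bounded, so
Lemma~\ref{l:prony} also applies to $\hat\varphi(F)\hat M$.

Let $R$ be the vector of all the entries of the $R_{ij}$. By Theorem~\ref{t:mom},
$\varphi(F)M=\varphi(F)R$. The minimal annihilator $\psi$ of this sequence divides $\chi$, and
$\chi$ is coprime to $\varphi$ by $(\mathbf A_5)$. The sequence $\psi(F)R$ is annihilated by both
$\varphi$ and $\chi$, so it vanishes. Consequently
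\[
\psi(F)M_{ij}(0)=\{\psi(F)H(r)\}\,Y_{ij},
\]
and $\psi(F)H(r)=H(r)\psi(C)$ is invertible. With probability tending to one, $\hat Y_{ij}$ is
therefore a smooth function of $\hat{\boldsymbol\mu}$ whose value at $\boldsymbol\mu$ is
$Y_{ij}$. In particular $\hat Y_{ij}-Y_{ij}=O_{\mathbb P}(n^{-1/2})$. The threshold $1/\log n$
then finds $k_0$, and hence $K$ and $p$, with probability tending to one.

For fixed $K$ and $p$, the rest of Step 3 is smooth near the true input. Indeed, for $p\ge2$ the
zero singular value of $\mathbf K_p$ is isolated and has multiplicity $K$, so the selected
subspace has a smooth local basis. A change of that basis conjugates $\bar P$ and the $\bar A_l$
and leaves the output unchanged. The eigenvalues of $\bar A_1$ are real and simple, and they
remain so under small real perturbations. Every matrix that is inverted is nonsingular at the true
input, by Section~\ref{s:pid}.

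Thus $\Psi$ is smooth near $\boldsymbol\mu$, $\Psi(\boldsymbol\mu)=\theta$, and
$\hat\theta_n=\Psi(\hat{\boldsymbol\mu})$ with probability tending to one.
Lemma~\ref{l:prob}(b) and the delta method give Theorem~\ref{t:clt}. The same lemma and the
continuity of $\dot\Psi$ give Theorem~\ref{t:cov}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}\label{s:prate}

Write $\epsilon_n$ for any term that is $O_{\mathbb P}(n^{-1/2}(\log n)^c)$ for some fixed $c$.
As above, we may assume that $N$ has been found, and $\hat\varphi-\varphi=\epsilon_n$. Put
$\psi_\beta=1+\beta\varphi$. We have $\rho^L\le n^{-1/2}$ and $\varphi(F)H=0$. By \eqref{e:dec}
and \eqref{e:unif},
\begin{align}
(1+\beta\hat\varphi)(F)\hat M_{ij}(L)&=H(L+r)Y_{ij}+\psi_\beta(F)R_{ij}(L)+\epsilon_n,
\label{e:r1}\\
\{(1+\beta\hat\varphi)\hat\varphi\}(F)\hat M(h)&=(\varphi\psi_\beta)(F)R(h)+\epsilon_n,
\label{e:r2}
\end{align}
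uniformly over the admissible $\beta$ and over $L\le h\le L+m_n$.

Since $\varphi$ and $\chi$ are coprime, there is a fixed real polynomial $\beta_0$ such that
$\chi$ divides $1+\beta_0\varphi$. It is admissible for large $n$, and for it the first term on
the right of \eqref{e:r2} vanishes. By the minimality of $\hat\beta$,
\[
(\varphi\psi_{\hat\beta})(F)R(h)=\epsilon_n\quad\text{uniformly for }L\le h\le L+m_n .
\]
Moreover $R=-(\beta_0\varphi)(F)R$. Once $m_n\ge\deg\beta_0$, it follows that
\[
\psi_{\hat\beta}(F)R(L)=-\beta_0(F)\,(\varphi\psi_{\hat\beta})(F)R(L)=\epsilon_n .
\]
By \eqref{e:r1} and \eqref{e:unif}, $\hat H(L+r)(\hat Y_{ij}-Y_{ij})=\epsilon_n$.

Fix $\lambda\in(\rho,\lambda_*)$. Then
\[
H(L+r)^{-1}=O(\lambda^{-L})=O\big(n^{\log\lambda/(2\log\rho)}\big).
\]
The exponent is less than $1/2$, so $\hat H(L+r)^{-1}$ obeys the same bound in probability.
Taking $\lambda$ close to $\lambda_*$ gives $\hat Y_{ij}-Y_{ij}=O_{\mathbb P}(n^{-\gamma})$ for
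every $\gamma$ in the stated range. This range contains positive values, so the orders are
selected consistently. The smoothness of Step 3 transfers the rate to $\hat\theta_{n,\rho}$. \qed

\subsection{Proof of Proposition~\ref{p:ex}}\label{s:pex}

In case (i), $\kappa$ vanishes as soon as one of the gaps exceeds $m$. It is therefore a finite
sum of products of finitely supported sequences.

In case (ii), the signs of the noise are independent and symmetric given its absolute values.
Hence
\[
\kappa(h_1,h_2,h_3)=1_{\{h_1=0\}}\,
\big\{\Cov(\eta_0^2,\eta_{h_2}^2)-2\cdot1_{\{h_2=0\}}\big\}\,1_{\{h_3=0\}} .
\]
The squares form a causal ARMA process with autoregressive coefficients $\alpha_k+\beta_k$
\cite{FZ19}. The middle factor is therefore linear recurrent with stable roots.

For the other cases, write $\eta_t=g(\zeta_t)$, and let $\mathcal T$ be the transition operator of
$(\zeta_t)$. For $d=1,2,3$, let $E_d$ be a closed $\mathcal T$-invariant space of centred complex
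functions in $L^{4/d}$ of the invariant law. Suppose that $g\in E_1$, and that $Qu=gu-\int gu$
maps $E_1$ into $E_2$ and $E_2$ into $E_3$. On $E_1\oplus E_2\oplus E_3$, put $S=\mathcal T$,
$Q|_{E_3}=0$, $\xi=(g,0,0)$ and $\ell(u_1,u_2,u_3)=\int gu_3$. These maps are bounded by
H\"older's inequality. The Markov property and whiteness give
\begin{align*}
\ell\,S^{h_1}QS^{h_2}QS^{h_3}\xi
&=\Cov(\eta_0\eta_{h_1},\ \eta_{h_1+h_2}\eta_{h_1+h_2+h_3})\\
&=\kappa(h_1,h_2,h_3)+2\cdot1_{\{h_1=h_2=h_3=0\}} .
\end{align*}
Adding a one-dimensional summand on which $S=0$ removes the last term and gives \eqref{e:rep}.

In case (iii), let $E_d$ consist of the centred polynomials of degree at most $d$. These spaces are
finite-dimensional and invariant. The driving sequence has a trivial tail field, so
$\mathcal T^hu\to0$ by reverse martingale convergence. All the eigenvalues thus lie in the open unit
disc. The same argument applies to the noise $(\varepsilon_t)$ of Section~\ref{s:res}. There we take
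$\zeta_t=(X_t,X_{t-1},X_{t-2},\Delta_t)$ and let the coefficients of the polynomials depend on the
regime.

In case (iv), let $E_d$ consist of all the centred functions in $L^{4/d}$. The operators
$u\mapsto\mathcal T^hu-\int u$ have norm at most $2$ on $L^1$ and on $L^\infty$. On $L^2$ they are
compact for large $h$, and their norms tend to zero. By the Riesz--Thorin theorem, their norms on
$L^4$ and $L^{4/3}$ also tend to zero. An operator that is compact on $L^2$ and bounded on $L^1$ and
$L^\infty$ is compact on $L^q$ for $1<q<\infty$ \cite{Kras}. So $S$ has a compact power and spectral
radius less than one. Its spectrum $\Sigma_\infty$ is countable and closed under conjugation. For
each $\rho$, the spectral subspace for $\{|z|\ge\rho\}$ is finite-dimensional, and we take it as
$E'$.

For a stable Gaussian VAR$(1)$ chain, the canonical correlations between $\zeta_0$ and $\zeta_h$ tend
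to zero. By Mehler's formula, the singular values of $\mathcal T^h$ on centred functions are the
nonconstant monomials in these correlations. The condition in (iv) follows. \qed

\subsection{Proof of Proposition~\ref{p:gen}}\label{s:pgen}

Each condition in $(\mathbf A_3)$ and $(\mathbf A_5)$ says that a rational function of $\theta$ does
not vanish. For disjointness of spectra, this function is the squared modulus of a resultant. For
(R1) we use \eqref{e:rat}. For (R3) and (R4), note that $W$ is rational in $\theta$, being the unique
solution of a Sylvester equation when $\Lambda_1\cap\Lambda_3=\emptyset$. Condition (R3) is then the
non-vanishing of a sum of squared minors. It suffices to find one parameter at which all the
conditions hold.

Take $V=I$ and $P=(1-\epsilon)I+\epsilon K^{-1}\mathbf 1\mathbf 1'$, so that $\pi$ is uniform. Let
the eigenvalues $\lambda_{i1},\dots,\lambda_{ip}$ of each $\A(i)$ be real, and so small that
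$\sum_l|a_l(i)|<1$. Then $(\mathbf A_2)$ holds. By continuity, it is enough to check the conditions
at $\epsilon=0$, with $\pi$ kept uniform.

At $\epsilon=0$, the set $\Lambda_d$ consists of the products of $d$ eigenvalues from one regime. As
$1\notin\Sigma$, conditions (R2) and $(\mathbf A_5)$ exclude finitely many nontrivial polynomial
equations in the $\lambda_{il}$. Choose the $\lambda_{il}$ to avoid these equations, and to be
distinct and nonzero.

For (R1), $c_h$ is now the average of the autocovariances of $K$ ordinary AR$(p)$ processes. For
regime $i$, the autocovariance is $\sum_l\omega_{il}\lambda_{il}^h$ for $h>-p$. No $\omega_{il}$
vanishes, because the $p\times p$ autocovariance matrix is nonsingular. A Vandermonde factorisation
then shows that $H(1)$ is invertible.

For (R3), $\mathcal P$ now acts in each regime as the transition operator of a stationary Gaussian
autoregression. Its adjoint, in $L^2$ of the stationary law, maps linear functions to linear
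functions. So $\mathcal P$ preserves their orthogonal complement, and $W$ is the orthogonal
projection onto linear functions. If $W(x_jq)=0$ for all $j$, then $\E[x_jx_kq]=0$ for all $j,k$ under
that law. Hence $\E q^2=0$, and $q=0$. This argument also shows that (R2) implies (R3) whenever
$K=1$.

For (R4), equation \eqref{e:syl} gives $W_3=3(I-A_1^2)^{-1}$. The matrix in (R4) therefore equals
$-2I$.

This proves the first assertion. The second follows from Proposition~\ref{p:ex}, since a countable
union of null sets is null. \qed

\end{document}
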